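\documentclass[11pt,leqno]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,hyperref}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\newtheorem{myasmp}[mythm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{The number of basis functions needed to remove bad local minima of a stochastic control functional for importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider importance sampling of an It\^{o} diffusion up to its first exit from a bounded domain, where the feedback control is sought by minimising the relative entropy control functional over the span of $n$ basis functions. Suppose that the cost is constant off an event of probability $p=e^{-L}$ and lower by at most $\ell$ on it, where $L,\ell\ge1$. Suppose also that the controls obey a pointwise bound whose energy exceeds $\Lambda\ge1$ with probability at most $p$. We show that, for every basis, descent from the zero control multiplies the probability of the event by at most $40(120n\ell L\Lambda^2)^n$, and that some local minimiser does no better. Conversely, for every committor problem with $\ell\ge2L\ge12$, cutting the optimal control into $1+\lceil L/\log(\ell/4)\rceil$ pieces gives a basis for which the zero-variance control is the only critical point. For $\ell=2L$ and controls bounded by a fixed multiple of the optimal one, the number of basis functions needed is therefore of order $L/\log L$, for every potential and in every dimension. We also study bases that must serve a whole bounded class of smooth problems whose potentials have no critical points in the domain. For bounded controls and a fixed tolerance on the large deviations scale, the number needed at temperature $\eps$ is $\eps^{-1+o(1)}$ in each fixed dimension $d$. For Brownian motion in the unit ball and uniformly Lipschitz terminal costs, the number needed grows at least exponentially in $d$.
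\end{abstract}

\section{Introduction}
\label{sec:intro}

Rare transitions of a molecular system can be made frequent by applying an external force, provided that the resulting trajectories are reweighted. The force that yields an estimator of zero variance minimises a stochastic control functional. Hartmann and Sch\"{u}tte \cite{hs} proposed to expand the force in finitely many basis functions and to find the coefficients by gradient descent. Later developments of this approach include \cite{ribera,hjssw}.

Our starting point is the analysis of this method by Lie \cite{lie16}, who asked whether the finite-dimensional problem is well posed. Theorem 3.14 of \cite{lie16} asserts that the functional is strictly convex once the terminal cost is large enough, and Theorem 4.4 deduces that the gradient flow has a unique, globally attracting equilibrium. These assertions do not hold in general. Raising the terminal cost by a constant only adds a constant to the functional, and the entropy term need not be convex; see \cite[Example 4.7]{lie21} and \S\ref{ssec:control} below. The underlying question remains. Since the basis is ours to choose, can it be chosen so that descent works, and how large must it then be?

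In this article, we answer this question for costs that are constant outside a rare event. Write the probability of the event as $p=e^{-L}$, and let $\ell$ bound the amount by which the event lowers the cost. For a single problem, one basis function represents the optimal control exactly. Nevertheless, we show that if the controls obey a pointwise bound of energy $\Lambda$, then each basis function allows descent from the zero control to gain at most a factor of order $n\ell L\Lambda^2$ in the probability of the event (Theorem \ref{thm:barrier}). No assumption is made on the shape of the basis functions. For committor problems with $\ell\ge2L\ge12$, we construct from the optimal control a basis of about $L/\log\ell$ functions for which there is a unique, globally attracting equilibrium (Theorem \ref{thm:slices}). For $\ell\le1/p$, and for pointwise bounds that admit this construction and have energy polynomial in $L$, the two results identify $L/\log\ell$ as the order of the threshold. They also give the leading constant when $\log L\ll\log\ell\ll L$ (Corollary \ref{cor:threshold}).

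We then ask for one basis that serves every problem in a bounded class of smooth data, with potentials that have no critical points in the domain. For bounded controls and a fixed tolerance on the large deviations scale, $\eps^{-1+o(1)}$ functions are necessary and sufficient at temperature $\eps$ (Theorem \ref{thm:universal}). The exponent does not depend on the dimension $d$, whereas a grid that resolves the length $\eps$ has of order $\eps^{-d}$ cells. The dimension still matters: for Brownian motion in the unit ball, every basis of fewer than about $e^{d/6}$ functions has a bad local minimum for some terminal cost whose Lipschitz constant is bounded independently of $d$ (Proposition \ref{prop:dimension}).

Convergence without convexity is known in several settings in which the control ranges over a full function space. Zhou and Lu \cite{zhoulu} treated the gradient flow under a priori bounds on the iterates. Sethi, \v{S}i\v{s}ka, and Zhang \cite{ssz} treated mirror descent for exit time problems, and Bai, Chaintron, Ren, and Wang \cite{bcrw} obtained exponential convergence from convexity in the path law. For restricted classes of policies in discrete time, sufficient conditions for near-optimality are given in \cite{aklm,bhandari,russo}, in terms of closure under policy improvement, approximation errors, and the coverage of the initial distribution. On the negative side, Soletskyi, Gabri\'{e}, and Loureiro \cite{sgl} analysed mode collapse for the same type of relative entropy over Gaussian mixtures. Traps caused by too few control parameters have been observed numerically in quantum control \cite{moore}.

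Our results differ from these in that the lower bounds hold for all linear spaces of a given dimension, and the bounds in terms of $p$ and $\eps$ are complemented by constructions. We know of no earlier result that relates the dimension of the space of controls to the rarity of the event in this way. The relation resembles the rule that multilevel splitting should use of order $\log(1/p)$ levels \cite{ghsz}, although it concerns the exact functional and involves no sampling error.

\section{Overview}
\label{sec:overview}

Let $\Omega\subset\R^d$ be a bounded, connected domain of class $C^{2,\alpha}$, where $0<\alpha<1$, and fix $x\in\Omega$ and $\eps>0$. Let $\nabla V\in C^\alpha(\overline\Omega;\R^d)$. For a feedback control $u\in L^\infty(\Omega;\R^d)$, consider
\begin{equation}\label{eq:sde}
dX_t=(u-\nabla V)(X_t)\,dt+\sqrt{2\eps}\,dB_t,
\end{equation}
stopped at the first exit time $\tau$ from $\Omega$. The weak solution is unique, and its generator is $\mathcal{A}^u=\eps\Delta+(u-\nabla V)\cdot\nabla$. We write $P^{u,y}$ and $E^{u,y}$ for the law and the expectation when $X_0=y$, and we omit $y$ when $y=x$. The filtration $(\mathcal{F}_t)$ is right-continuous.

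\subsection{Importance sampling and the control functional}
\label{ssec:control}

Given $\kappa_r\in C^\alpha(\overline\Omega;[0,\infty))$, $\kappa_t\in C^{2,\alpha}(\overline\Omega)$, and $\sigma>0$, put
\begin{equation*}
W:=\int_0^\tau\kappa_r(X_s)\,ds+\kappa_t(X_\tau),\qquad \psi(y):=E^{0,y}[e^{-\sigma W}],\qquad F:=-\sigma^{-1}\log\psi .
\end{equation*}
The aim is to estimate $\psi(x)$. Define the energy of a control and the associated relative entropy by
\begin{equation*}
Q_t(u):=\frac{1}{2\eps}\int_0^t|u(X_s)|^2ds,\qquad H(u):=\frac12E^u[Q_\tau(u)]=\KL(P^u\,|\,P^0).
\end{equation*}
The control functional is
\begin{equation}\label{eq:phi}
\phi(u):=\sigma E^u[W]+H(u)=\sigma J^u(x),\qquad J^u(y):=E^{u,y}\Big[W+\frac{1}{2\sigma}Q_\tau(u)\Big].
\end{equation}
This is $\sigma$ times the functional of \cite{lie16}. Its minimiser is the zero-variance control $u^*=2\eps\nabla\log\psi$, for which $J^{u^*}=F$; see \cite{hs,lie16}.

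Convexity fails in the simplest example. Take $\Omega=(-1,1)$, $x=0$, $\eps=1/2$, $V=\kappa_r=0$, and any constant $\kappa_t$. For the constant control $a$ we have $E^a[\tau]=a^{-1}\tanh a$. Thus $\phi(a)=\sigma\kappa_t+\frac12a\tanh a$, which is strictly concave where $a\tanh a>1$.

\subsection{The first variation and the restricted problem}
\label{ssec:restricted}

The function $J^u$ belongs to the Sobolev space $W^{2,s}(\Omega)$ for every $s<\infty$ \cite[Theorem 9.15]{gt}, and it solves
\begin{equation}\label{eq:pde}
\mathcal{A}^uJ^u+\kappa_r+\frac{|u|^2}{4\eps\sigma}=0\ \text{ a.e. in }\Omega,\qquad J^u=\kappa_t\ \text{ on }\partial\Omega .
\end{equation}
By the implicit function theorem, $J^u$ depends smoothly on $u\in L^\infty$. It\^{o}'s formula is valid for such functions \cite[Section 2.10]{krylov}. Applied to $J^u$ under $P^{u+w}$, it gives the well-known identity
\begin{equation}\label{eq:difference}
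\phi(u+w)-\phi(u)=E^{u+w}\int_0^\tau\Big[w\cdot\Big(\sigma\nabla J^u+\frac{u}{2\eps}\Big)+\frac{|w|^2}{4\eps}\Big](X_t)\,dt .
\end{equation}
The occupation measure of $X$ under $P^u$ has a density $G^u$, which is positive a.e. in $\Omega$. From \eqref{eq:difference} we obtain
\begin{equation}\label{eq:variation}
\phi'(u)w=\int_\Omega G^u\,w\cdot\Big(\sigma\nabla J^u+\frac{u}{2\eps}\Big)dy,\qquad \phi(u)-\phi(u^*)=\frac12E^u[Q_\tau(u-u^*)].
\end{equation}

An \emph{envelope} is a bounded Borel function $\rho:\Omega\to[0,\infty)$. For a finite-dimensional subspace $U\subset L^\infty(\Omega;\R^d)$, we consider $\phi$ on the compact convex set
\begin{equation*}
U_\rho:=\{u\in U\ :\ |u|\le\rho\text{ a.e.}\}.
\end{equation*}
The basic example is a constant envelope $\rho\equiv R$, which limits the applied force. We call $u\in U_\rho$ \emph{stationary} if $\phi'(u)(u'-u)\ge0$ for all $u'\in U_\rho$. Local minimisers are understood relative to $U_\rho$, and they are stationary.

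\section{Variational analysis on an arbitrary subspace}
\label{sec:lower}

In this section we show that the zero control is surrounded by a barrier in every subspace of small dimension. We compare two measures of the size of a control, namely its size relative to the envelope and its mean energy under $P^0$. On an $n$-dimensional space this comparison involves at most $n$ scales. Lemma \ref{lem:measure} will imply that the probability of the rare event can be raised cheaply only while it is close to one of them. Throughout the section we make the following assumption.

\begin{myasmp}\label{asmp:rare}
There are an event $A\in\mathcal{F}_\tau$, an envelope $\rho$, and numbers $c_0\in\R$ and $L,\ell,\Lambda\ge1$ such that, with $p:=e^{-L}$,
\begin{enumerate}
\item[(i)] $P^0(A)\le p$ and $c_0-\ell\ind_A\le\sigma W\le c_0$, and
\item[(ii)] $P^0(Q_\tau(\rho)>\Lambda)\le p$.
\end{enumerate}
\end{myasmp}

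Part (i) implies that
\begin{equation}\label{eq:gain}
\phi(u)-\phi(0)\ge H(u)-\ell P^u(A).
\end{equation}
As for part (ii), let $T_0:=\sup_yE^{0,y}[\tau]$. The Markov property gives $P^0(\tau>keT_0)\le e^{-k}$ for $k\in\mathbb{N}$. Hence, for a constant envelope $R$, we may take
\begin{equation}\label{eq:constant_envelope}
\Lambda=1+\frac{eR^2T_0(L+1)}{2\eps}.
\end{equation}

\subsection{Change of measure estimates}

Replacing $U$ by the span of $U_\rho$, we may assume that $U_\rho$ is the unit ball of a norm $\|\cdot\|_\rho$ on $U$. Define
\begin{equation*}
\tau':=\tau\wedge\inf\{t:Q_t(\rho)>\Lambda\},\qquad A':=A\cup\{\tau'<\tau\},\qquad m(u):=P^u(A').
\end{equation*}
Then $A'\in\mathcal{F}_{\tau'}$, $m(0)\le2p$, and $m(u)\ge P^u(A)$. Moreover, $Q_{\tau'}(u)\le\Lambda\|u\|_\rho^2$ almost surely. By Pinsker's inequality, $m$ is continuous on $U$.

\begin{mylem}\label{lem:measure}
Suppose that Assumption \ref{asmp:rare} holds, and let $u\in U_\rho$ and $v,w\in U$. Then
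\begin{enumerate}
\item[(i)] $E^0[Q_{\tau'}(u)]\le6\Lambda H(u)$,
\item[(ii)] $m(w)\le4p+E^0[Q_{\tau'}(w)]$, and
\item[(iii)] if $\|v\|_\rho^2\le(L\Lambda)^{-1}$, then $m(w+v)\le e^{3/2}\max\{m(w),p\}$.
\end{enumerate}
\end{mylem}

\begin{proof}
For probability measures $\mu$ and $\nu$, the quantity $\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is bounded by the relative entropy taken in either order. Hence, for $0\le f\le1$,
\begin{equation*}
\int f\,d\mu\le2\int f\,d\nu+2\,\KL(\nu\,|\,\mu).
\end{equation*}
With $\mu=P^0$, $\nu=P^u$, and $f=Q_{\tau'}(u)/\Lambda$, this gives $E^0[Q_{\tau'}(u)]\le(4+2\Lambda)H(u)$, which implies (i). For (ii), let $\mu$ and $\nu$ be the restrictions of $P^w$ and $P^0$ to $\mathcal{F}_{\tau'}$, and let $f=\ind_{A'}$. In this case $\KL(\nu\,|\,\mu)=\frac12E^0[Q_{\tau'}(w)]$.

For (iii), let $\mathcal{E}$ be the density of $P^{w+v}$ with respect to $P^w$ on $\mathcal{F}_{\tau'}$. It is the stochastic exponential of a martingale with quadratic variation $Q_{\tau'}(v)\le1/L$. Therefore $E^w[\mathcal{E}^{1+L}]\le e^{(1+L)/2}$. H\"{o}lder's inequality yields $m(w+v)\le e^{1/2}m(w)^{L/(1+L)}$, and $s^{L/(1+L)}\le es$ for all $s\ge p$.
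\end{proof}

\subsection{A barrier around the zero control}

\begin{mythm}\label{thm:barrier}
Suppose that Assumption \ref{asmp:rare} holds. Let $U$ be any subspace of $L^\infty(\Omega;\R^d)$ of dimension at most $n$, where $n\ge1$, and set
\begin{equation*}
D:=120\,n\,\ell L\Lambda^2 .
\end{equation*}
For every $b\ge40p$ there is a $\beta\in[b,bD^n]$ such that
\begin{equation}\label{eq:barrier}
\phi(u)>\phi(0)+\ell\beta\qquad\text{for all }u\in U_\rho\text{ with }m(u)=\beta .
\end{equation}
Consequently,
\begin{enumerate}
\item[(i)] along every continuous path in $U_\rho$ that starts at $0$ and satisfies $\phi\le\phi(0)$, we have $P^u(A)<40D^np$, and
\item[(ii)] $\phi$ has a local minimiser $u$ on $U_\rho$ with $P^u(A)<40D^np$.
\end{enumerate}
\end{mythm}

\begin{proof}
By John's theorem \cite[Lecture 3]{ball}, there is a Euclidean norm $|\cdot|_*$ on $U$ such that $\|u\|_\rho\le|u|_*\le\sqrt n\,\|u\|_\rho$. Choose coordinates $(a_i)$ that are orthonormal for this norm and that diagonalise the mean energy:
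\begin{equation*}
|u|_*^2=\sum_ia_i^2,\qquad E^0[Q_{\tau'}(u)]=\sum_i\lambda_ia_i^2,\qquad\lambda_i\ge0 .
\end{equation*}
As $\beta$ runs through $b,bD,\dots,bD^n$, the $n+1$ open intervals
\begin{equation*}
\Big(\frac{\beta}{10n},\ \frac{D\beta}{10n}\Big)=\Big(\frac{\beta}{10n},\ 12\ell L\Lambda^2\beta\Big)
\end{equation*}
are disjoint. Fix a value of $\beta$ whose interval contains none of the $\lambda_i$.

We claim that $u\in U_\rho$ and $H(u)\le2\ell\beta$ imply $m(u)<\beta$. Write $u=w+v$, where $w$ collects the coordinates with $\lambda_i\le\beta/(10n)$ and $v$ collects those with $\lambda_i\ge12\ell L\Lambda^2\beta$. Since $|w|_*^2\le|u|_*^2\le n$, Lemma \ref{lem:measure}(ii) gives
\begin{equation*}
m(w)\le4p+\frac{\beta}{10}\le\frac\beta5 .
\end{equation*}
By Lemma \ref{lem:measure}(i),
\begin{equation*}
\|v\|_\rho^2\le|v|_*^2\le\frac{E^0[Q_{\tau'}(u)]}{12\ell L\Lambda^2\beta}\le\frac{12\ell\Lambda\beta}{12\ell L\Lambda^2\beta}=\frac1{L\Lambda}.
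\end{equation*}
Lemma \ref{lem:measure}(iii) now shows that $m(u)\le e^{3/2}\beta/5<\beta$, as claimed. Thus $m(u)=\beta$ forces $H(u)>2\ell\beta$, and \eqref{eq:barrier} follows from \eqref{eq:gain}.

Take $b=40p$, and note that $m(0)<\beta$. A path as in (i) cannot meet the set $\{m=\beta\}$, so it remains in $\{m<\beta\}$. For (ii), minimise $\phi$ over the compact set $\{u\in U_\rho:m(u)\le\beta\}$. By \eqref{eq:barrier}, the minimiser lies in $\{m<\beta\}$, which is relatively open in $U_\rho$.
\end{proof}

By the Cauchy--Schwarz inequality, the importance sampling estimator $\ind_A\,dP^0/dP^u$ of a probability $P^0(A)>0$ has relative variance at least $P^u(A)^{-1}-1$. The controls in (i) and (ii) are therefore useless for estimation unless $D^n$ is at least comparable to $1/p$. Statement (i) covers the gradient flow for any metric on $U$, so preconditioning does not help.

The theorem also says something about unconstrained descent. Suppose that $n$ is fixed, that $L$ is of order $1/\eps$, and that $\ell$ and $T_0$ grow at most polynomially in $1/\eps$. With $R=p^{-1/(5n)}$ in \eqref{eq:constant_envelope}, we have $40D^np\to0$ as $\eps\to0$. Hence a descent path from $0$ that makes $A$ likely must pass through forces larger than $p^{-1/(5n)}$.

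\section{Approximation by slices of the optimal control}
\label{sec:slices}

In this section we show that the count in Theorem \ref{thm:barrier} has the correct order for committor problems. We cut the optimal control along its own level sets of $\psi$, reduce the restricted problem to one dimension, and classify its stationary points.

\begin{myasmp}\label{asmp:committor}
The boundary $\partial\Omega$ is the disjoint union of nonempty closed sets $\Gamma_0$ and $\Gamma_1$. We have $\kappa_r=0$, $\sigma\kappa_t=\ell$ on $\Gamma_0$, and $\kappa_t=0$ on $\Gamma_1$. The event $A=\{X_\tau\in\Gamma_1\}$ has probability $P^0(A)=p=e^{-L}$, and $\ell\ge2L\ge12$.
\end{myasmp}

Let $q(y):=P^{0,y}(A)$ be the committor function. Then $\psi=e^{-\ell}+(1-e^{-\ell})q$, so that $p\le\psi(x)\le p+p^2$. The function $\xi:=\ell+\log\psi$ equals $0$ on $\Gamma_0$ and $\ell$ on $\Gamma_1$, and lies strictly between these values in $\Omega$. Set
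\begin{equation*}
s_0:=\xi(x)\ge\ell-L\ge\frac\ell2,\qquad n:=\Big\lceil\frac{L}{\log(\ell/4)}\Big\rceil .
\end{equation*}
Let $I_0:=[0,s_0]$, and divide $[s_0,\ell]$ into $n$ consecutive closed intervals $I_1,\dots,I_n$ of equal length. This length is at most $\log(\ell/4)$. Define
\begin{equation}\label{eq:slices}
\varphi_j:=u^*\ind_{\{\xi\in I_j\}},\qquad u^a:=\sum_{j=0}^na_j\varphi_j,\qquad\widehat\phi(a):=\phi(u^a).
\end{equation}
The $\varphi_j$ are gradients of Lipschitz functions and are a.e. disjointly supported. The optimal control corresponds to $a^*:=(1,\dots,1)$.

\subsection{Reduction to one dimension}

It is known that the committor is an exact reaction coordinate after a change of time \cite{luve}. This remains true under the controls \eqref{eq:slices}. Let $v$ be the step function equal to $v_j:=a_j-1$ on $I_j$. Since $u^*=2\eps\nabla\xi$ and $\mathcal{A}^0\xi=-\eps|\nabla\xi|^2$, under $P^{u^a}$ we have
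\begin{equation*}
d\xi(X_t)=\Big(\frac12+v(\xi(X_t))\Big)dQ_t(u^*)+\sqrt{2\eps}\,\nabla\xi(X_t)\cdot dB_t .
\end{equation*}
The martingale part has quadratic variation $Q_t(u^*)$. In this clock, $\xi(X)$ is therefore a diffusion $Y$ with unit diffusion coefficient and drift $\frac12+v$, started at $s_0$ and stopped on leaving $(0,\ell)$.

Let $\pi:=P^{u^a}(A)$, and let $G$ be the occupation density of $Y$. It is continuous, positive on $(0,\ell)$, and zero at the endpoints. Constancy of the probability flux on each side of $s_0$ gives
\begin{equation}\label{eq:green}
G'=(1+2v)G+2(1-\pi)\ \text{ on }(0,s_0),\qquad G'=(1+2v)G-2\pi\ \text{ on }(s_0,\ell).
\end{equation}
Let $f\ge0$ be the $C^1$ solution of $f''+(1+2v)f'=-v^2$ with $f(0)=f(\ell)=0$. By \eqref{eq:variation},
\begin{equation}\label{eq:gap}
\widehat\phi(a)-\widehat\phi(a^*)=\frac12\int_0^\ell v^2G=f(s_0).
\end{equation}
The function $g:=-f'$ satisfies
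\begin{equation}\label{eq:ode}
g'=v^2-(1+2v)g=(g-v)^2-g(1+g),\qquad\int_0^\ell g=0 .
\end{equation}
Let $\bar g_j$ be the average of $g$ over $I_j$ with weight $G$. The first variation formula, applied to $Y$, reads
\begin{equation}\label{eq:partial}
\frac{\partial\widehat\phi}{\partial a_j}(a)=(v_j-\bar g_j)\int_{I_j}G .
\end{equation}

\subsection{Stationary points}

Consider the condition that $\widehat\phi$ does not decrease to first order when $a_j$ is moved towards $1$. By \eqref{eq:partial}, it is equivalent to
\begin{equation}\label{eq:stationary}
v_j\text{ lies between }0\text{ and }\bar g_j,\text{ endpoints included.}
\end{equation}

\begin{mylem}\label{lem:stationary}
Suppose that Assumption \ref{asmp:committor} holds. If \eqref{eq:stationary} holds for $1\le j\le n$, then $a_j\ge1$ for $1\le j\le n$. If it also holds for $j=0$, then $a=a^*$.
\end{mylem}

\begin{proof}
Assume that $a\ne a^*$. By \eqref{eq:ode}, the function $g(s)\exp\int_0^s(1+2v)$ is nondecreasing and nonconstant. Since $g$ has integral zero, there is a $z\in(0,\ell)$ such that $g<0$ on $[0,z)$ and $g\ge0$ on $[z,\ell]$. Let $I_k=[s_-,s_+]$ be the interval with $s_-<z\le s_+$. On each $I_j$ the equation for $g$ is autonomous, so $g'$ has constant sign there.

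\emph{Step 1: the intervals to the right of $I_k$.} We show that
\begin{equation}\label{eq:tail}
f(s_+)=\int_{s_+}^\ell g\le g(s_+).
\end{equation}
Let $j>k$. Then $0\le v_j\le\bar g_j$ by \eqref{eq:stationary}. At a point where $g=\bar g_j$ we have $g'\le-v_j-v_j^2\le0$, so $g$ is nonincreasing on $I_j$. By \eqref{eq:green}, $G$ is a constant plus a multiple of $e^{(1+2v_j)s}$ on $I_j$, and so it is either nondecreasing or concave. In the first case, Chebyshev's integral inequality bounds $\bar g_j$ by the unweighted average of $g$. In the second case, $G$ is at most twice its own average. In both cases $v_j|I_j|\le2\int_{I_j}g$. Integrating \eqref{eq:ode} over $I_j$, we find
\begin{equation*}
\int_{I_j}g'=v_j^2|I_j|-(1+2v_j)\int_{I_j}g\le-\int_{I_j}g .
\end{equation*}
Summing over $j>k$ and using $g(\ell)\ge0$ proves \eqref{eq:tail}.

\emph{Step 2: if \eqref{eq:stationary} holds for $j=k$, then $-1<v_k<0$.} Since $g(s_-)<0=g(z)$, we have $g'>0$ on $I_k$. Evaluating \eqref{eq:ode} at $z$ shows that $v_k\ne0$. If $v_k>0$, then $\bar g_k\ge v_k$, and $g'$ would be negative where $g=\bar g_k$. Thus $\bar g_k\le v_k<0$, and there is an $s_*\in[s_-,z)$ with $g(s_*)=v_k$. At this point $0<g'=-v_k(1+v_k)$, so $v_k>-1$.

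\emph{Step 3: $k=0$.} Suppose that $k\ge1$, so that Step 2 applies and $s_*\ge s_0$. By the second form of \eqref{eq:ode}, $g$ is strictly increasing wherever $-1<g<0$. It cannot reach the level $v_k$ from above, and hence $g\le v_k$ on $[0,s_*]$. Therefore
\begin{equation*}
\int_0^z|g|\ge|v_k|s_0\ge|v_k|\,\ell/2 .
\end{equation*}
On $[z,s_+]$ we have $g'\le v_k^2+g$, so $g(s)\le v_k^2e^{s-z}$. Using \eqref{eq:tail} and $e^{|I_k|}\le\ell/4$, we obtain
\begin{equation*}
\int_z^\ell g\le\int_z^{s_+}g+g(s_+)\le2v_k^2e^{|I_k|}\le v_k^2\,\ell/2<|v_k|\,\ell/2 .
\end{equation*}
This contradicts $\int_0^\ell g=0$. Thus $k=0$, and Step 1 shows that $v_j\ge0$ for all $j\ge1$. This proves the first assertion.

\emph{Step 4: the first interval.} Suppose that \eqref{eq:stationary} also holds for $j=0$. By Step 2, $\bar g_0\le v_0$ and $-1<v_0<0$. On $I_0$, equations \eqref{eq:green} and \eqref{eq:ode} give
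\begin{equation*}
G'(s)=2(1-\pi)e^{(1+2v_0)s}>0,\qquad(Gg)'=2(1-\pi)g+v_0^2G .
\end{equation*}
Since $\int_{I_0}g=-f(s_0)\le0$, the second identity implies that $G(s_0)g(s_0)\le v_0^2\int_{I_0}G$. Integrating by parts and using \eqref{eq:tail} with $s_+=s_0$, we get
\begin{equation*}
|v_0|\int_{I_0}G\le\int_{I_0}Gf'\le G(s_0)f(s_0)\le G(s_0)g(s_0)\le v_0^2\int_{I_0}G .
\end{equation*}
This is impossible for $0<|v_0|<1$. Hence $a=a^*$.
\end{proof}

\begin{mythm}\label{thm:slices}
Suppose that Assumption \ref{asmp:committor} holds, and let $\varphi_0,\dots,\varphi_n$ be given by \eqref{eq:slices}, with $n=\lceil L/\log(\ell/4)\rceil$.
\begin{enumerate}
\item[(i)] The only critical point of $\widehat\phi$ on $\R^{n+1}$ is $a^*$. Every solution of $\dot a=-\nabla\widehat\phi(a)$ exists for all positive times and converges exponentially to $a^*$.
\item[(ii)] Let $U$ be the span of $\varphi_1,\dots,\varphi_n$, and let $\rho$ be an envelope with $\rho\ge|u^*|$ on $\{q\ge p\}$. Then every stationary point $u$ of $\phi$ on $U_\rho$ satisfies $P^u(A)\ge1/3$.
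\end{enumerate}
\end{mythm}

\begin{proof}
Uniqueness in (i) follows from Lemma \ref{lem:stationary}. We next show that the sublevel sets of $\widehat\phi$ are bounded. If not, there is a sequence along which \eqref{eq:gap} is bounded and each coordinate converges in $[-\infty,\infty]$, with at least one infinite limit. Let $I$ be the union of the intervals $I_j$ whose coordinate has an infinite limit. The drifts are uniformly bounded off $I$, so $Y$ hits $I$ before it is stopped with probability at least some $c>0$. By \eqref{eq:gap}, the expected time spent in $I$ tends to zero.

Let $A_\eta$ be the event that $Y$ hits $I$ before it is stopped and spends at most time $\eta$ there. For every $\eta>0$, this event has probability at least $c/2$ far along the sequence. Its probability $\pi_\eta$ under the drift $1/2$ tends to zero with $\eta$. Now \eqref{eq:gap} is the relative entropy of the law of $Y$ with respect to its law under the drift $1/2$. It is therefore eventually at least $(c/2)\log(1/\pi_\eta)-\log2$, which is a contradiction for small $\eta$.

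It follows that every solution of the gradient flow is bounded and converges to the unique critical point. By \eqref{eq:gap}, the Hessian at $a^*$ is diagonal with positive entries $\int_{I_j}G$, so the convergence is exponential.

In (ii) we have $a_0=0$, and $U_\rho$ is a box in the coordinates $a_1,\dots,a_n$ that contains $(1,\dots,1)$. A stationary point therefore satisfies \eqref{eq:stationary} for $j\ge1$, and Lemma \ref{lem:stationary} gives $a_j\ge1$. The drift of $Y$ is $-1/2$ to the left of $s_0$ and at least $1/2$ to the right. The formula for exit probabilities in terms of the scale function yields $\pi\ge(1-e^{-s_0})/(2-e^{-s_0})\ge1/3$.
\end{proof}

\subsection{The threshold}

Let $n_*(\rho)$ be the least dimension of a subspace $U\subset L^\infty(\Omega;\R^d)$ for which every local minimiser $u$ of $\phi$ on $U_\rho$ satisfies $P^u(A)\ge1/3$.

\begin{mycor}\label{cor:threshold}
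Suppose that Assumption \ref{asmp:committor} holds, that $\rho\ge|u^*|$ on $\{q\ge p\}$, and that $\Lambda\ge1$ satisfies Assumption \ref{asmp:rare}(ii). Then
\begin{equation}\label{eq:threshold}
\frac{L-5}{\log(240\,\ell L^2\Lambda^2)}\le n_*(\rho)\le\Big\lceil\frac{L}{\log(\ell/4)}\Big\rceil .
\end{equation}
For $R\ge1$, one may take $\Lambda=R^2(4\ell+8L)$ if $\rho=R|u^*|$, and $\Lambda=8R^2(L+1)$ if $\rho=R|u^*|\ind_{\{q\ge p\}}$.
\end{mycor}

\begin{proof}
The upper bound is Theorem \ref{thm:slices}(ii). In particular $n_*\le2L$, and $n_*\ge1$ because $p<1/3$. Theorem \ref{thm:barrier}(ii) gives $40(240\ell L^2\Lambda^2)^{n_*}p>1/3$. Since $\log120<5$, this implies the lower bound.

Under $P^0$, the process $Y$ has generator $\frac12\partial_s^2-\frac12\partial_s$. For the first envelope, $\zeta:=Q_\tau(\rho)/R^2$ is the lifetime of $Y$. As $e^{Y_t/2+t/8}$ is a positive local martingale and $Y\ge0$, we have $E^0[e^{\zeta/8}]\le e^{\ell/2}$. For the second envelope, $\zeta$ is the time that $Y$ spends above $s_0$. Let $\chi(s):=e^{(s-s_0)/2}$ for $s\ge s_0$ and $\chi(s):=(1+e^{s-s_0})/2$ for $s<s_0$. Then $\chi$ is $C^1$, $\chi\ge1/2$, and $\frac12\chi''-\frac12\chi'+\frac18\ind_{\{s>s_0\}}\chi=0$ a.e. Hence $E^0[e^{\zeta/8}]\le2$. In both cases Markov's inequality gives the stated value of $\Lambda$.
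\end{proof}

Suppose that $\Lambda$ is bounded by a fixed power of $L$ and that $\ell\le1/p$. Then \eqref{eq:threshold} shows that $n_*$ is of order $L/\log\ell$, uniformly in $\Omega$, $V$, $\eps$, and $d$. For $\ell=2L$, this order is
\begin{equation*}
\frac{\log(1/p)}{\log\log(1/p)}.
\end{equation*}
If $\log L\ll\log\ell\ll L$, then $n_*=(1+o(1))L/\log\ell$.

Constant envelopes are also covered whenever $u^*$ is moderate on $\{q\ge p\}$. For example, let $\Omega=(0,1)$, $\Gamma_1=\{1\}$, and $0<V'\le K$ on $[0,1]$. Then $q'$ is proportional to $e^{V/\eps}$, so $|u^*|\le2\eps q'/q\le3K$ on $[x,1]$ for small $\eps$. For $R=3K$, \eqref{eq:constant_envelope} gives $\Lambda=O(L^2)$.

\paragraph{Remark on nonlinear families}
The obstruction comes from the linearity of $U$. For $c>0$, the control $2\eps\nabla\log(q+c)$ generates the law $(p+c)^{-1}(\ind_A+c)P^0$. Along this curve, $\phi$ is a strictly convex function of $\pi=p(1+c)/(p+c)$, namely
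\begin{equation*}
\ell(1-\pi)+\pi\log\frac\pi p+(1-\pi)\log\frac{1-\pi}{1-p}.
\end{equation*}
As $c$ decreases from $\infty$ to $(e^\ell-1)^{-1}$, the curve descends from $0$ to $u^*$ inside the envelope $|u^*|$. One nonlinear parameter thus does the work of about $L/\log\ell$ linear ones.

\section{Subspaces that do not depend on the data}
\label{sec:universal}

The basis \eqref{eq:slices} is built from the solution. In this section we require a single subspace to serve a whole class of problems. In \S\ref{ssec:tubes} and \S\ref{ssec:low} we fix $\Omega$ and $x$ and use the large deviations scaling $\sigma=1/\eps$, so that
\begin{equation*}
J^u(y)=E^{u,y}\Big[\int_0^\tau\Big(\kappa_r+\frac14|u|^2\Big)(X_t)\,dt+\kappa_t(X_\tau)\Big].
\end{equation*}
Let $\mathcal{D}_K$ be the set of triples $(V,\kappa_r,\kappa_t)$ of $C^3$ functions on $\R^d$, with $\kappa_r,\kappa_t\ge0$, whose values and derivatives up to order three are bounded in norm by $K$. Let $\mathcal{C}_K$ be the subset on which $|\nabla V|\ge1/K$ throughout $\overline\Omega$.

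\subsection{Controls supported near curves}
\label{ssec:tubes}

An \emph{exit curve} is a $C^1$ curve $\gamma:[0,T]\to\overline\Omega$ that starts at $x$ and meets $\partial\Omega$ only at time $T$, where it does so transversally. Its action is
\begin{equation*}
S(\gamma):=\int_0^T\mathcal{L}(t)\,dt+\kappa_t(\gamma(T)),\qquad\mathcal{L}:=\kappa_r(\gamma)+\frac14|\dot\gamma+\nabla V(\gamma)|^2 .
\end{equation*}
The next result shows that it suffices to resolve the length $\eps$ in thin tubes around the curves. Its proof uses a penalised comparison argument of the kind familiar from viscosity solutions \cite{evansishii}.

\begin{myprop}\label{prop:tubes}
Let $\gamma_1,\dots,\gamma_k$ be exit curves, let $K,\delta>0$, and let $R\ge\max_i\|\dot\gamma_i\|_\infty+K+1$. There is a constant $C_0$ such that, for all small $\eps$, there is a space $U$ of piecewise constant controls with
\begin{equation*}
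\dim U\le C_0\,\eps^{-1}\log^{d-1}(1/\eps)
\end{equation*}
and the following property. For all data in $\mathcal{D}_K$ that satisfy $\sup_yE^{0,y}\int_0^\tau\kappa_r(X_t)dt\le1/\eps$, every stationary point $u$ of $\phi$ on $U_R$ satisfies $J^u(x)\le\min_iS(\gamma_i)+\delta$.
\end{myprop}

\begin{proof}
We shall choose a small $\eta>0$, then small $\lambda,h>0$, and finally a small $\eps$. The positive constants $c$ and $C$ depend only on $\Omega$, $K$, $R$, and the curves. Prolong each curve along its final tangent to a time $T'\in(T,T+\eta]$, so that the new part lies outside $\overline\Omega$. Put
\begin{equation*}
\Psi(z):=\eps\cosh(\lambda|z|/\eps),\qquad z\in\R^d,
\end{equation*}
and let $r$ be the radius at which $\Psi=\eps^{-2}$. Then $r\le4\lambda^{-1}\eps\log(1/\eps)$.

Take a grid of cubes of side $h\eps$. A \emph{cell} is a nonempty intersection of $\Omega$ with a cube that comes within distance $r$ of a prolonged curve. Let $U$ consist of the vector fields that are constant on each cell and vanish elsewhere. The cubes in question have total volume at most $Cr^{d-1}$, which gives the bound on $\dim U$.

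Let $u$ be stationary, and write $J=J^u$. By \eqref{eq:variation}, the value $u_\omega$ of $u$ on a cell $\omega$ satisfies
\begin{equation}\label{eq:kkt}
\frac14|u_\omega|^2+u_\omega\cdot\zeta_\omega\le\frac14|a|^2+a\cdot\zeta_\omega\qquad\text{for all }|a|\le R,
\end{equation}
where $\zeta_\omega$ is the average of $\nabla J$ over $\omega$ with weight $G^u$. Set $M:=\max J$ and $N:=\max\{1,\eps^2M\}$. Let $\gamma$ be any one of the prolonged curves, and define
\begin{equation*}
\Phi(y,t):=N\Psi(y-\gamma(t))+\kappa_t(\gamma(T))+N\eta+\int_t^{T'}\big(\mathcal{L}(s)+C_1N\eta\big)ds,
\end{equation*}
with a constant $C_1$ to be fixed below. We claim that
\begin{equation}\label{eq:comparison}
J(y)\le\Phi(y,t)\qquad\text{on }\overline\Omega\times[0,T'].
\end{equation}

Suppose instead that $J-\Phi$ has a positive maximum $\mu$ at $(y_0,t_0)$. Since $N\Psi\ge M$ outside the ball of radius $r$, we have $|y_0-\gamma(t_0)|<r$. In particular $t_0<T'$ when $\eps$ is small. Let
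\begin{equation*}
\zeta:=\nabla_y\Phi(y_0,t_0),\qquad Z:=N\lambda\cosh\big(\lambda|y_0-\gamma(t_0)|/\eps\big),
\end{equation*}
so that $|\zeta|\le Z\le|\zeta|+N\lambda$. The right derivative of $\Phi$ in $t$ is nonnegative at $(y_0,t_0)$, which means that
\begin{equation}\label{eq:time}
\dot\gamma(t_0)\cdot\zeta+\mathcal{L}(t_0)\le-C_1N\eta .
\end{equation}
Let $\mathcal{B}$ be the closed ball of radius $8\eps$ about $y_0$. For $\lambda\le1/8$, on $\mathcal{B}\times\{t_0\}$ we have
\begin{equation*}
|\nabla_y\Phi|\le eZ,\qquad\eps|\nabla_y^2\Phi|\le C\lambda Z,\qquad N\Psi(y-\gamma(t_0))\ge\frac{\eps Z}{e\lambda}.
\end{equation*}
The function $w:=\mu+\Phi(\cdot,t_0)-J$ is nonnegative and vanishes at $y_0$. By \eqref{eq:pde}, $|\mathcal{A}^uw|\le C(1+Z)$ a.e. in $\mathcal{B}\cap\Omega$. Note that measuring both lengths and times in units of $\eps$ turns \eqref{eq:sde} into an equation with noise $\sqrt2\,dB$ and drift bounded by $R+K$.

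\emph{Step 1: the distance from $y_0$ to $\partial\Omega$ exceeds $4\eps$.} Suppose not. Every point of $\mathcal{B}\cap\partial\Omega$ is within $r+8\eps$ of $\gamma$, which meets $\partial\Omega$ only at $\gamma(T)$. For small $\eps$ we therefore have $\kappa_t\le\kappa_t(\gamma(T))+\eta/2$ on this set, and so $w\ge\eta/2+\eps Z/(e\lambda)$ there. By rescaling and the exterior ball condition, the process started at $y_0$ leaves $\mathcal{B}\cap\Omega$ in mean time at most $C\eps$, and it leaves through $\partial\Omega$ with probability at least $c$. It\^{o}'s formula gives
\begin{equation*}
0=w(y_0)\ge c\Big(\frac\eta2+\frac{\eps Z}{e\lambda}\Big)-C\eps(1+Z),
\end{equation*}
which is false when $\lambda$ and $\eps$ are small.

\emph{Step 2: $\nabla J$ is nearly constant on the cells near $y_0$.} The function $\tilde w(z):=w(y_0+\eps z)/\eps$ is nonnegative on $\{|z|<4\}$ and vanishes at $0$. It satisfies $|\Delta\tilde w+b\cdot\nabla\tilde w|\le C(1+Z)$ with $|b|\le R+K$. The Harnack inequality and the interior $W^{2,s}$ estimate \cite[Theorems 9.20, 9.22, and 9.11]{gt} bound its $C^{1,1/2}$ norm on the unit ball by $C(1+Z)$. Since $\nabla w(y_0)=0$, for $2\sqrt d\,h\le1$ we obtain
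\begin{equation}\label{eq:oscillation}
|\nabla J(y)-\zeta|\le C\sqrt h\,(1+Z)\qquad\text{for }|y-y_0|\le2\sqrt d\,h\eps .
\end{equation}

\emph{Step 3: proof of \eqref{eq:comparison}.} Almost every $y$ sufficiently close to $y_0$ lies in a cell on which \eqref{eq:oscillation} holds, so the same bound holds for $|\zeta_\omega-\zeta|$. Apply \eqref{eq:kkt} with
\begin{equation*}
a=\dot\gamma(t_0)+\nabla V(\gamma(t_0))-\eta\zeta/|\zeta|,
\end{equation*}
omitting the last term if $\zeta=0$. By \eqref{eq:pde} and the Lipschitz continuity of $\nabla V$ and $\kappa_r$,
\begin{align*}
-\eps\Delta J&=(u-\nabla V)\cdot\nabla J+\frac14|u|^2+\kappa_r\\
&\le\dot\gamma(t_0)\cdot\zeta+\mathcal{L}(t_0)-\eta|\zeta|+C\eta+C(\sqrt h+r)(1+Z)
\end{align*}
a.e. near $y_0$. Combining this with \eqref{eq:time} and $1+Z\le2N+|\zeta|$ gives
\begin{equation*}
\eps\Delta w\le-C_1N\eta-\eta|\zeta|+C\eta+C(\lambda+\sqrt h+r)(2N+|\zeta|),
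\end{equation*}
where $C$ does not depend on $C_1$. Set $C_1:=C+3$, and require $C(\lambda+\sqrt h+r)\le\eta$. Then $\eps\Delta w\le-\eta$ a.e. near $y_0$. This is incompatible with a minimum of $w$ at $y_0$, and \eqref{eq:comparison} follows.

\emph{Step 4: $N=1$.} Otherwise $M=N\eps^{-2}>\eps^{-2}$. If $|z|\le r-3\eps/\lambda$, then $N\Psi(z)\le M/10$, while the other terms of $\Phi$ sum to at most $CN=C\eps^2M$. By \eqref{eq:comparison}, $J\le M/2$ within distance $r-3\eps/\lambda$ of each curve. Also $J\le K\le M/2$ on $\partial\Omega$.

A point $y$ in the closure of a cell is within $r+\eps$ of a curve. By rescaling and Girsanov's theorem, there is a $c_\lambda\in(0,1)$, independent of $\eps$, such that with probability at least $c_\lambda$ the process started at $y$ has either left $\Omega$ by time $\eps$ or is then within $r-3\eps/\lambda$ of that curve. Hence $J(y)\le(1-c_\lambda/2)M+C\eps$. Outside the cells the control vanishes. Stopping the process when it first meets the closure of a cell or $\partial\Omega$, we find
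\begin{equation*}
M\le(1-c_\lambda/2)M+C\eps+1/\eps .
\end{equation*}
This contradicts $M>\eps^{-2}$ for small $\eps$.

Thus $J(x)\le\Phi(x,0)\le S(\gamma)+\eps+C\eta$ for each of the curves, and it suffices to take $\eta$ and $\eps$ small.
\end{proof}

\subsection{The low temperature limit}
\label{ssec:low}

The following lemma is a uniform form of a standard small noise estimate \cite{fw}.

\begin{mylem}\label{lem:curves}
For all $K,\delta>0$ there are finitely many exit curves $\gamma_1,\dots,\gamma_k$ such that $\min_iS(\gamma_i)\le F(x)+\delta$ for all sufficiently small $\eps$ and all data in $\mathcal{C}_K$.
\end{mylem}

\begin{proof}
For small $\eps$ we have $\mathcal{A}^uV\le\frac12|u|^2-(2K)^{-2}$. By It\^{o}'s formula,
\begin{equation}\label{eq:exit_time}
E^{u,y}[\tau]\le C\Big(1+E^{u,y}\int_0^\tau|u(X_t)|^2dt\Big).
\end{equation}
Hence $F(x)\le J^0(x)\le C$, and then $E^{u^*}[\tau]\le C$. The random cost of $u^*$ is nonnegative with mean $F(x)$, so it is at most $F(x)+\delta/3$ with probability at least some $c_\delta>0$. By the inequalities of Markov and Doob, for small $\eps$ there is a sample path that has this property and also satisfies $\tau\le C_\delta$ and $\sup_{t\le\tau}|\sqrt{2\eps}B_t|\le\eps^{1/4}$. The corresponding curve $X-\sqrt{2\eps}B$ has derivative $(u^*-\nabla V)(X)$, and its $H^1$ norm is bounded uniformly.

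Let $(\gamma_i)_{i\ge1}$ be dense among the exit curves, with respect to the duration and the $C^1$ norm after rescaling time to $[0,1]$. If the lemma fails, then for each $k$ there are $\eps_k\le1/k$ and data in $\mathcal{C}_K$, with action $S_k$ and value $F_k$, such that $\min_{i\le k}S_k(\gamma_i)>F_k(x)+\delta$. Along a subsequence, the data converge in $C^2(\overline\Omega)$ and $F_k(x)$ converges to some $F_\infty$. We may also assume that the curves constructed above converge uniformly and weakly in $H^1$, and that their durations converge. The limit curve lies in $\overline\Omega$ and joins $x$ to $\partial\Omega$. By weak lower semicontinuity, its action for the limiting data is at most $F_\infty+\delta/3$.

Push this curve slightly into $\Omega$ along a smooth inward vector field that vanishes at $x$, append a short normal segment to the boundary, and smooth the result. This gives an exit curve, with an arbitrarily small change in the action. Hence some $\gamma_i$ has limiting action at most $F_\infty+2\delta/3$, which is a contradiction for large $k$.
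\end{proof}

Let $n(\eps)$ be the least dimension of a subspace $U\subset L^\infty(\Omega;\R^d)$ with the following property: for all data in $\mathcal{C}_K$, every local minimiser $u$ of $\phi$ on $U_R$ satisfies $J^u(x)\le F(x)+\delta$.

\begin{mythm}\label{thm:universal}
Let $\sigma=1/\eps$ and $0<\delta\le1$. Let $K$ be sufficiently large in terms of $\Omega$ and $x$, and let $R$ be sufficiently large in terms of $\Omega$, $x$, $K$, and $\delta$. Then there are constants $c,C>0$ such that, for all small $\eps$,
\begin{equation*}
\frac{c}{\eps\log(1/\eps)}\le n(\eps)\le\frac{C\log^{d-1}(1/\eps)}{\eps}.
\end{equation*}
The upper bound is achieved by a space of piecewise constant controls, for which every stationary point satisfies $J^u(x)\le F(x)+\delta$.
\end{mythm}

\begin{proof}
By \eqref{eq:exit_time}, data in $\mathcal{C}_K$ satisfy the hypothesis of Proposition \ref{prop:tubes} for small $\eps$. The upper bound follows from that proposition and Lemma \ref{lem:curves}, each applied with $\delta/2$.

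For the lower bound, let $3a:=x_1-\min_{y\in\overline\Omega}y_1>0$. Take $\kappa_r=0$, and let $V(y)=-y_1$ near $\overline\Omega$. Fix an exit curve that ends in $\{y_1<x_1-2a\}$, and let $S_0$ be its action without the terminal cost. Let $\kappa_t$ be a smooth function of $y_1$ with values in $[0,S_0+3]$, equal to $0$ for $y_1\le x_1-2a$ and to $S_0+3$ for $y_1\ge x_1-a$. These data belong to $\mathcal{C}_K$ for large $K$. Proposition \ref{prop:tubes}, applied to this curve and to a minimiser of the restricted problem, shows that $F(x)\le S_0+1/2$ for small $\eps$.

Let $A$ be the event that the first coordinate of $X_\tau$ is less than $x_1-a$. Since $\mathcal{A}^0e^{-y_1/\eps}=0$, we have $P^0(A)\le e^{-a/\eps}$. By \eqref{eq:constant_envelope} and \eqref{eq:exit_time}, Assumption \ref{asmp:rare} holds with $L=a/\eps$, $\ell=(S_0+3)/\eps$, and $\Lambda\le C\eps^{-2}$. If $\dim U\le c/(\eps\log(1/\eps))$ with $c$ small, then Theorem \ref{thm:barrier} provides a local minimiser with $P^u(A)\le e^{-a/(2\eps)}$. For small $\eps$, it satisfies $J^u(x)\ge(S_0+3)(1-P^u(A))>F(x)+1$.
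\end{proof}

\subsection{High dimensions}

The constants in Theorem \ref{thm:universal} depend on $d$. Our last result shows that a subspace chosen independently of the data cannot in general be of polynomial size in $d$. It requires no envelope.

\begin{myprop}\label{prop:dimension}
Let $\Omega$ be the unit ball, $x=0$, $V=\kappa_r=0$, and $\eps=1/2$. Let $U\subset L^\infty(\Omega;\R^d)$ be a subspace with $\dim U\le e^{d/6}-2$. Then there is a smooth, $16$-Lipschitz terminal cost $\kappa_t:\R^d\to[0,2]$ such that, for every $\sigma>0$, the zero control is a strict local minimiser of $\phi$ on $U$ with $\phi(0)=\sigma$, whereas some constant control has $\phi\le32\sqrt{\sigma d}$.
\end{myprop}

\begin{proof}
Let $\theta_1,\dots,\theta_k$ be a maximal $1/2$-separated subset of the unit sphere. The caps $\{y\cdot\theta_i\ge7/8\}$ cover the sphere, and each has normalised measure at most $e^{-d(7/8)^2/2}$ \cite[Lemma 2.2]{ball}. Thus $k\ge e^{d/3}$. Choose smooth, $16$-Lipschitz functions $g_i:\R^d\to[0,1]$ that equal $1$ within distance $1/8$ of $\theta_i$ and vanish beyond distance $1/5$. Their supports are disjoint.

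Let $n=\dim U$ and $g=\sum_ic_ig_i$. Require that the smooth function $u\mapsto E^u[g(X_\tau)]$ on $U$ vanish at $0$, together with its first and second derivatives. These are $(n+1)(n+2)/2<k$ linear conditions on $(c_i)$. They have a solution with $\max_i|c_i|=1$ and, after relabelling and a change of sign, $c_1=-1$. Put $\kappa_t:=1+g$. Near $0$ in $U$,
\begin{equation*}
\phi(u)=\sigma+\frac12E^0[Q_\tau(u)]+o(\|u\|_\infty^2),
\end{equation*}
and the quadratic term is positive definite.

For the constant control $u=a\theta_1$ with $a>0$, we have $aE^u[\tau]=E^u[\theta_1\cdot X_\tau]\le1$. Hence $H(u)\le a/2$ and $E^u|X_\tau-a\tau\theta_1|^2\le d/a$. If $|X_\tau-a\tau\theta_1|\le1/16$, then $|X_\tau-\theta_1|\le1/8$, and so $\kappa_t(X_\tau)=0$. Therefore $\phi(u)\le a/2+512\sigma d/a$, and we take $a=32\sqrt{\sigma d}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that, for costs that are constant off a rare event and controls that obey a pointwise bound, the size of a basis on which descent succeeds is governed by the rarity of the event. This is so even if a single function represents the optimal control exactly. For committor problems, under the hypotheses stated with Corollary \ref{cor:threshold}, the number of basis functions needed is of order $\log(1/p)/\log\ell$. A basis of this size has the unique, globally attracting equilibrium that was sought in \cite{lie16}. For a basis that must serve all data in $\mathcal{C}_K$, the number is $\eps^{-1}$ up to logarithmic factors, in each fixed dimension.

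These results have limits. Theorem \ref{thm:barrier} depends on the envelope, and its barrier can be low, so it does not exclude escape by methods that allow the functional to increase. The basis of Theorem \ref{thm:slices} uses the optimal control, and serves to establish sharpness. Theorem \ref{thm:universal} gives accuracy on the large deviations scale, which is weaker than bounded relative variance. Finally, the absence of bad stationary points does not bound the time, or the number of trajectories, that gradient descent needs.

\end{document}
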